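\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,float}
\usepackage[authoryear,round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bX}{\mathbf X}
\newcommand{\MI}{\mathsf I}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{center}
\Large The value of fine-grained labels: minimax rates for ordinal transfer learning at every resolution and noise level
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how much a finely graded source contributes to a high-dimensional ordinal regression whose target is graded on another scale. The covariates are Gaussian, and the links and thresholds are unknown. For $n$ observations with $K$ categories, latent noise level $\sigma$ and effective dimension $m$, the minimax error for the coefficient direction is of order
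\[
 \sqrt{\frac{m\,(\sigma+1/K)(\sigma+1/n)}{n\,L}}+\frac mn\Big(\frac1K+\frac1n\Big),
\]
where $L$ is an explicit logarithm. The result is uniform from binary labels to complete rankings, and from noiseless responses to constant noise. We also obtain the minimax transfer rate under an $\ell_1$ coefficient shift. Convex programs attain both rates up to constants. With moderate noise, one $K$-level label is worth $\min(K,1/\sigma)$ binary labels. Without noise, $n$ ranked observations are worth $n^2$ binary labels, so a source much smaller than the target can determine the rate.
\end{abstract}

\section{Introduction}

Transfer learning uses a related source sample to reduce the error on a target task. Its high-dimensional theory is well developed for linear and generalized linear models \citep{bastani,li,tianfeng}. Later work allows the domains to share only a coefficient direction \citep{gu} or a single-index structure \citep{tian}.

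\citet{fu} treated domains with \emph{unaligned ordinal responses}: the source has $K_s$ ordered categories, the target has $K_t$, and their thresholds are unrelated. The motivating case is a detailed source outcome, such as a disease stage, paired with a coarse target outcome. With known links, an $s_1$-sparse source coefficient and an $\ell_1$ shift of size $h$, they obtained the minimax rate
\begin{equation}\label{eq:fu}
 \sqrt{\frac{s_1\log p}{n_s+n_t}}+\Big\{h^{1/2}\Big(\frac{\log p}{n_t}\Big)^{1/4}\wedge h\Big\}+\sqrt{\frac{K_t-1}{n_t}} .
\end{equation}
This rate does not involve $K_s$, and it counts a finely graded observation and a binary one equally. The reason is that the numbers of categories and the signal strength are bounded by constants. The benefit of a finer scale, and the cost of not knowing its thresholds, are hidden in those constants.

Several special cases are understood for a single sample with Gaussian or sub-Gaussian covariates. For binary logistic regression, \citet{hsu} found the sample complexity at all noise levels up to logarithms, and \citet{matsumoto} attained it efficiently for sparse coefficients, again up to logarithms. For a known dithered $K$-level quantizer without noise, \citet{chen} obtained error $s_1/(nK)$ up to logarithms. For a noiseless complete ranking, \citet{nguyen} observed in simulations a squared error decaying as $n^{-4}$. Rank methods \citep{han,sherman,hoff} and the generalized Lasso \citep{plan} allow an unknown scale, with guarantees of order $n^{-1/2}$. We know of no minimax result that tracks the number of unknown thresholds, with or without transfer.

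In this paper, we find the minimax rate jointly in the sample sizes, the numbers of categories, the noise levels, the sparsity and the shift. Our contributions are the following.\\
\textbf{Sharp Rates}: We prove upper and lower bounds that agree up to constants. They give the exchange rate between labels of different resolutions. They also reveal a regime, between few categories and complete rankings, in which the noiseless error decays as $K^{-1/2}$ instead of $K^{-1}$ and gains a logarithmic factor.\\
\textbf{Link-Free Estimation}: We give a two-step convex procedure with a choice of two losses. A spacing loss attains the minimax rate in every regime. A loss going back to \citet{kruskal} attains it apart from the logarithmic gain, without knowledge of the noise, resolution, sparsity or shift. That version also keeps its target-only rate when the source is useless. Unknown links and uninformative sources were both left open by \citet{fu}.

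Section~\ref{sec:form} describes the model and the estimators. Section~\ref{sec:results} states the upper and lower bounds, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Supplementary Material.

\section{Problem Formulation}\label{sec:form}

\subsection{Preliminaries}
We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $a_+=a\vee0$, and $1/\infty=0$. The Lebesgue measure of $J\subseteq\R$ is $|J|$. For a set $\mathcal V$ and $q=1,2$, let $\dist_q(\theta,\mathcal V)=\inf_{v\in\mathcal V}\|\theta-v\|_q$. The letters $c,C$ stand for positive constants that may differ between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. The dimension is $p\ge3$.

\subsection{Ordinal Models with Unknown Scales}
For the source $d=s$ and the target $d=t$, let
\begin{equation}\label{eq:model}
 V^d=X^{(d)\top}\beta_d+\sigma_d\epsilon_d,\qquad Y^d=q_d(V^d),\qquad \|\beta_d\|_2=1 .
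\end{equation}
The \emph{scale} $q_d$ is an unknown nondecreasing function with at most $K_d\in\{2,3,\ldots,\infty\}$ values. A step function gives the cumulative-link model of \citet{mccullagh}, with thresholds at the jumps. A strictly increasing function gives a complete ranking.

The law of $\epsilon_d$ is unknown, so the length of the coefficient is fixed by convention. A cumulative-link coefficient of length $B$ corresponds to $\sigma_d\asymp1/B$. We have $n_d$ independent observations from domain $d$, and the two samples are independent. As the responses are ordinal, the data consist of the covariates and the within-domain comparisons $\sign(Y_i^d-Y_j^d)$. The goal is to estimate $\beta_t$.

\subsection{Estimation Procedure}
Consider one sample of size $n$ with design matrix $\bX$, and drop the domain index. Write $i\prec j$ when $Y_i<Y_j$, and put
\begin{equation}\label{eq:L}
 \Delta=\frac1K+\frac1n,\qquad L(x)=1+\log\Big\{1+\frac1{(n+K)x}\Big\},\quad x>0 .
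\end{equation}
Our first loss is the unnormalized \emph{stress} of \citet{kruskal},
\[
 \ell^\circ(v)=\dist_2(v,\mathcal C),\qquad \mathcal C=\{v\in\R^n:v_i\le v_j\text{ whenever }i\prec j\}.
\]
The second also rewards wide gaps between categories, as maximum spacing estimation does \citep{cheng}. For a bandwidth $\omega>0$, set $b=\omega+(n+K)^{-1}$, $a=\sqrt{\omega b}$ and
\[
 \rho(x)=\int_x^\infty\frac{e^{-u_+/b}}{a+u_+}\,du,\qquad
 \gamma=c_\gamma\Big\{\frac{\omega+K^{-1}}{n^2(1+n\omega)L(\omega)}\Big\}^{1/2},
\]
where $c_\gamma$ is a small constant. The \emph{spacing loss} is
\[
 \ell_\omega(v)=\inf_{v'\in\R^n}\{\mathcal L(v')+\|v-v'\|_2\},\qquad \mathcal L(v)=\gamma\sum_{i\prec j}\rho(v_j-v_i).
\]
Both losses are convex, $1$-Lipschitz and unchanged by adding a constant to all coordinates.

Let $y_i=n^{-1}\sum_j\sign(Y_i-Y_j)$ be the centered ranks. Given a loss $\ell$ and a seminorm $P$, the \emph{fit} is $\hat\theta/\|\hat\theta\|_2$, where
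\begin{equation}\label{eq:fit}
 \hat\theta\in\arg\min\{\ell(\bX\theta)+\lambda P(\theta):y^\top\bX\theta=n\},\qquad \lambda=A_\lambda\sqrt{\log p}.
\end{equation}
If there is no minimizer, the fit is an arbitrary unit vector. As in the square-root Lasso \citep{belloni}, the Lipschitz property makes $\lambda$ free of the noise level. Split the target sample into fixed halves $I_1,I_2$.

\begin{algorithm}[H]
\caption{Rank Transfer Algorithm}\label{alg}
\textbf{Require:} Source sample; target halves $I_1,I_2$; a loss for each fit.
\begin{enumerate}
\item \textbf{Pilot step.} With $P=\|\cdot\|_1$, compute the fit $\hat\beta_s$ on the source and the fit $\tilde\beta_t$ on $I_1$.
\item \textbf{Target correction step.} Compute the fit $\hat\beta_t$ on $I_2$ with
\[
 P(\theta)=\dist_2(\theta,\R\hat\beta_s)+\dist_1(\theta,\operatorname{span}\{\hat\beta_s,\tilde\beta_t\}).
\]
\end{enumerate}
\textbf{Ensure:} The unit vector $\hat\beta_t$.
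\end{algorithm}
The two-step form follows \citet{li} and \citet{fu}. The penalty lets the second step choose between the pilots and correct the chosen one.

\section{Main Results}\label{sec:results}

\subsection{Assumptions and Parameter Space}
Fix constants $M\ge3$, $T\ge1$ and $0<g\le1/4$.
\begin{description}
\item[C1.] $X^{(d)}\sim N(\mu_d,\Sigma_d)$, where $\mu_d$ and $\Sigma_d$ are unknown, $\|\mu_d\|_2\le M$, and the eigenvalues of $\Sigma_d$ lie in $[1/M,M]$.
\item[C2.] $\|\beta_s\|_0\le s_1$, and $\|\beta_t-a_*\beta_s\|_1\le h$ for some $|a_*|\le M$.
\item[C3.] For every $x>0$, the set $J_d(x)=\{v:q_d(v+x)>q_d(v)\}$ satisfies
\[
 |J_d(x)\cap[-T,T]|\ge g\,(1\wedge K_dx).
\]
\item[C4.] $\epsilon_d$ is independent of $X^{(d)}$, with $\E\epsilon_d=0$, $\E\epsilon_d^2=1$ and $\E\epsilon_d^4\le M$. Also $0\le\sigma_d\le M$.
\end{description}
For given $K_d$ and $\sigma_d$, let $\Theta(s_1,h)$ be the class of two-domain models that satisfy C1--C4.

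\begin{remark}[Interpretation of C1 and C3]
Condition C3 says that the scale really has resolution $1/K_d$. It holds if there are $K_d-1$ thresholds in $[-T+1,T]$ with gaps of at least $2g/K_d$, and it holds for every strictly increasing scale.

Sub-Gaussian tails cannot replace C1. With Rademacher covariates, $\sigma=0$ and one threshold at zero, all $\beta$ with $\beta_1>\sum_{j>1}|\beta_j|$ produce the same labels.
\end{remark}

\subsection{Convergence Rates for Estimation}
For a sample with parameters $(n,K,\sigma)$, define
\begin{equation}\label{eq:rate}
 r(m)=\left\{\frac{m\,(\sigma+K^{-1})(\sigma+n^{-1})}{n\,L(\sigma+m\Delta/n)}\right\}^{1/2}+\frac{m\Delta}{n},\qquad 1\le m\le n,
\end{equation}
and $r(m)=r(n)$ for $m>n$. Let $r_d$ and $\Delta_d$ be the versions for domain $d$. The cost of the shift and the total rate are
\begin{equation}\label{eq:shift}
 \varrho(h)=\max_{k=1,2,\ldots}\Big\{\frac h{\sqrt k}\wedge r_t(k\log p)\Big\},\qquad R_d=r_d(s_1\log p)+\varrho(h).
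\end{equation}
A superscript $\circ$, as in $r^\circ$ or $R_d^\circ$, means that $L$ is replaced by $1$.

Fix $\varepsilon\in(0,1)$. In the upper bounds, $c_\gamma$ is sufficiently small and $A_\lambda$ sufficiently large. The constants $A$ and $C_n$ are then taken sufficiently large. All constants depend only on $M,T,g$ and $\varepsilon$.

\begin{theorem}[One-Sample Estimation Bounds]\label{thm:one}
Consider one domain satisfying C1, C3 and C4, in either of two settings:
\begin{enumerate}
\item[(a)] $\|\beta\|_0\le s_1$, $m=s_1\log p$ and $P=\|\cdot\|_1$;
\item[(b)] $\beta$ is any unit vector, $m=p$ and $P=0$.
\end{enumerate}
Let $n\ge C_nm$. With probability at least $1-\varepsilon$, the fit with the spacing loss and $\omega=\sigma+Ar(m)$ satisfies $\|\hat\beta-\beta\|_2\le Cr(m)$. With the same probability, the fit with the stress satisfies $\|\hat\beta-\beta\|_2\le Cr^\circ(m)$.
\end{theorem}
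\begin{proof}See Supplement~\ref{app:upper}.\end{proof}

\begin{theorem}[Target Estimation Bounds]\label{thm:transfer}
Assume C1--C4, $n_t\ge C_n\log p$ and $h\sqrt{\log p/n_t}\le\sigma_t+\Delta_t$. Let $d$ be any domain with $n_d\ge C_ns_1\log p$. Each of the following statements about Algorithm~\ref{alg} holds with probability at least $1-\varepsilon$.
\begin{enumerate}
\item[(i)] Use the spacing loss, with bandwidths $\sigma_s+AR_d$ and $\sigma_t+AR_d$ in the pilot step and $\sigma_t+A^2R_d$ in the correction step. Then $\|\hat\beta_t-\beta_t\|_2\le CR_d$.
\item[(ii)] Use the stress. Then $\|\hat\beta_t-\beta_t\|_2\le CR_d^\circ$.
\end{enumerate}
Moreover, let the source sample be arbitrary and independent of the target. If the target satisfies C1, C3 and C4, $\|\beta_t\|_0\le s_2$ and $n_t\ge C_ns_2\log p$, then the estimator in (ii) has error at most $Cr_t^\circ(s_2\log p)$ with probability at least $1-\varepsilon$.
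\end{theorem}
\begin{proof}See Supplement~\ref{app:upper}.\end{proof}

\subsection{Minimax Optimality}

\begin{theorem}[Minimax Lower Bounds]\label{thm:lower}
Fix $\alpha\in(0,1)$. Suppose that $p\ge p_0(\alpha)$, that $2\le s_1\le p^\alpha$, and that the maximum in \eqref{eq:shift} is attained at some $k\le p^\alpha$. There is $c=c(\alpha,M)>0$ such that, for all $n_d$, $K_d$ and $\sigma_d\in[0,M]$,
\[
 \inf_{\hat\beta}\sup_{\Theta(s_1,h)}\Pp\big\{\|\hat\beta-\beta_t\|_2\ge c\,(R_s\wedge R_t)\big\}\ge\frac12 .
\]
In both one-sample settings of Theorem~\ref{thm:one}, the same bound holds with $cr(m)$.

These bounds hold already for standard normal covariates and errors. They remain valid if, in each domain with $K_d\le n_d$, the category numbers $1,\ldots,K_d$ are also observed.
\end{theorem}
\begin{proof}See Supplement~\ref{app:lower}.\end{proof}

Thus $r(m)$ is the one-sample minimax rate. Under the conditions of Theorems~\ref{thm:transfer} and~\ref{thm:lower}, the minimax transfer rate is
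\[
 \{r_s(s_1\log p)\wedge r_t(s_1\log p)\}+\varrho(h),
\]
provided that the domain attaining the minimum has $n_d\ge C_ns_1\log p$.

\begin{remark}[The value of a fine-grained label]
If $m\le n$ and $\sigma\ge n^{-1}\vee m/(nK)$, then
\[
 r(m)\asymp\sqrt{\frac{m\sigma}{n\,(K\wedge\sigma^{-1})}} .
\]
Each label then counts as $K\wedge\sigma^{-1}$ binary labels. For $\sigma=0$ there are three regimes:
\begin{center}
\begin{tabular}{cc}
\toprule
Number of categories & Order of $r(m)$\\
\midrule
$K\le m$ & $m/(nK)$\\[3pt]
$m\le K\le n^2/m$ & $\dfrac1n\sqrt{\dfrac{m}{K\log\{e(K\wedge n^2/K)/m\}}}$\\[12pt]
$K\ge n^2/m$ & $m/n^2$\\
\bottomrule
\end{tabular}
\end{center}
The order $m/(nK)$ familiar from known quantizers \citep{chen} persists only while $K\lesssim m$. If $h=0$, a noiseless ranked source with $n_s\ge C_nm$ improves the rate of a noiseless binary target as soon as $n_s\gg\sqrt{n_t}$.
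\end{remark}

\begin{remark}[Interpretation of the convergence rates]
An unknown threshold is informative only when observations fall close to it on both sides. This accounts for the factor $\sigma+n^{-1}$. The length of the gap around a threshold has a density that vanishes linearly at zero, so its Fisher information diverges logarithmically, as in the location problem of \citet{woodroofe}. This accounts for $L$.

We have $r^\circ(m)\asymp r(m)$ unless $\sigma<(n+K)^{-1}$ and $m<K<n^2/m$. In all cases $r^\circ(m)\le C\sqrt{\log n}\,r(m)$.
\end{remark}

\begin{remark}[Comparison with earlier transfer rates]
If $\sigma_s\asymp\sigma_t\asymp1$, then $R_s\wedge R_t$ has the order of the first two terms in \eqref{eq:fu}, now with unknown links and any $K_s,K_t$. The third term in \eqref{eq:fu} is the cost of estimating the thresholds, which our loss does not include.

With little noise the shift term changes as well. For $\sigma_t=0$, it has order $h\wedge(h^2\log p/n_t)^{1/3}$ for a binary target and $h\wedge(h^2\log p/n_t^2)^{1/3}$ for a ranked target.
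\end{remark}

\begin{remark}[Ranking risk]
The probability that $\hat\beta_t$ and $\beta_t$ order two new target covariates differently is proportional to the angle between $\Sigma_t^{1/2}\hat\beta_t$ and $\Sigma_t^{1/2}\beta_t$. It has order $\|\hat\beta_t-\beta_t\|_2$, so all three theorems apply to this prediction loss.
\end{remark}

\section{Discussion}\label{sec:disc}
We have determined how resolution, noise and sample size combine in ordinal transfer learning. Finer labels improve the rate until their resolution reaches the noise level, or $m/n^2$ if that is larger. The more useful domain is the one with the smaller value of \eqref{eq:rate}, and it need not be the larger one.

Our upper bounds require Gaussian covariates and a fixed confidence level, whereas \citet{fu} cover sub-Gaussian covariates and expected errors in their regime. An extension to log-concave designs would need a different argument. The spacing loss needs a bandwidth, and we have not shown that the logarithmic gain can be had adaptively. For $K>n$, the lower bound concerns comparisons between responses and does not cover the use of category numbers. Finite-sample performance remains to be studied.

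\clearpage
\begin{center}\Large\bfseries Supplementary Material\end{center}
\appendix
\numberwithin{equation}{section}

\section{Proof of Theorems~\ref{thm:one} and~\ref{thm:transfer}}\label{app:upper}
We reduce the error of a fit to one quantity: the average increase of the loss when Gaussian noise is added to the true linear predictor. We then bound this increase from below for each loss. Until Section~\ref{app:complete} we work with one sample satisfying C1, C3 and C4.

\subsection{Properties of the Rate}
Put
\[
 Q(x)=(x+K^{-1})(x+n^{-1}),\qquad D(\delta)=\frac{n\delta^2L(\sigma+\delta)}{Q(\sigma+\delta)} .
\]

\begin{lemma}\label{lem:rate}
Let $m\ge1$ and $0<\eta\le1\le A$. If $\delta\le\eta r(m)$, then $D(\delta)\le C\eta m$. If $\delta\ge Ar(m)$, then $D(\delta)\ge c(Am\wedge n)$. Also $r(m)\le r(n)\asymp\sigma+\Delta$. The same statements hold for $D^\circ$ and $r^\circ$.
\end{lemma}
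\begin{proof}
We may assume $m\le n$. We first show that
\begin{equation}\label{eq:E}
 \frac n{D(\delta)}\asymp E(\delta)+1,\qquad E(\delta)=\frac{Q(\sigma)}{\delta^2L(\sigma+\delta)}+\frac\Delta\delta .
\end{equation}
Since $\sigma^2\le Q(\sigma)$, we have $Q(\sigma+\delta)\asymp Q(\sigma)+\delta\Delta+\delta^2$. This gives \eqref{eq:E} when $(n+K)\delta\ge1$, because then $L(\sigma+\delta)\in[1,2]$. Otherwise $\delta<\Delta$ and $L(\sigma+\delta)\le2/\{(n+K)\delta\}$. As $Q(\sigma)\ge1/(nK)$, the first term of $E$ is then at least $\Delta/(2\delta)\ge1/2$, and it dominates both sides of \eqref{eq:E}.

Next put $\zeta=m\Delta/n$, $r=r(m)$ and $x=(n+K)(\sigma+\zeta)$. We claim that $L(\sigma+r)\asymp L(\sigma+\zeta)$. If $x\ge1$, both lie in $[1,2]$. If $x<1$, then $Q(\sigma)\le4\Delta/(n+K)$, so $x\le(n+K)(\sigma+r)\le3\sqrt x$, and the claim follows. Hence
\[
 E(r)\asymp\frac nm\Big\{\frac{(r-\zeta)^2}{r^2}+\frac\zeta r\Big\}\asymp\frac nm .
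\]
The function $xL(x)$ is increasing, so $\delta E(\delta)$ is nonincreasing. With \eqref{eq:E}, this gives both bounds on $D$. Finally, $r$ is nondecreasing and $L(\sigma+\Delta)\le2$, which gives the last statement. The argument with $L$ replaced by $1$ is the same, without the case distinctions.
\end{proof}

\subsection{An Error Bound for a General Loss}
Let $U=\bX\beta$ and $\xi_i=\sigma\epsilon_i$. We use the standard Gaussian decomposition, as in \citet{plan}. Let $W$ have rows
\[
 W_i=X_i-\mu-\frac{\Sigma\beta\,(U_i-\mu^\top\beta)}{\beta^\top\Sigma\beta},
 \qquad\text{and put}\qquad \kappa(\theta)=\frac{\theta^\top\Sigma\beta}{\beta^\top\Sigma\beta}.
\]
The rows are centered Gaussian vectors with a covariance $\Sigma_\perp\preceq\Sigma$, and $W$ is independent of $(U,\epsilon)$. Up to a multiple of the all-ones vector, $\bX\theta=\kappa(\theta)U+W\theta$. The seminorm $\|\theta\|_\perp=\|\Sigma_\perp^{1/2}\theta\|_2$ satisfies $\|\theta\|_\perp\asymp\|\theta-\kappa(\theta)\beta\|_2$. Throughout, $Z\sim N(0,I_n)$ is independent of the data.

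\begin{lemma}\label{lem:norm}
There are constants $0<\kappa_-<\kappa_+$ such that, with probability at least $1-C/n$, we have $\|U\|_2\le C\sqrt n$ and $\kappa_0:=n/(y^\top U)\in[\kappa_-,\kappa_+]$.
\end{lemma}
\begin{proof}
Chebyshev's inequality bounds $\|U\|_2$, and $\|y\|_2\le\sqrt n$. The statistic
\[
 n^{-1}y^\top U=n^{-2}\sum_{i<j}\sign(Y_i-Y_j)(U_i-U_j)
\]
has variance $O(1/n)$. It remains to bound the mean of its kernel from below.

The function $\chi(v)=\E\sign\{q(v)-Y_2\}$ is nondecreasing, and $\E\chi(V_1)=0$. The mean of the kernel is therefore
\[
 2\E\,U_1\chi(V_1)=\E\,(U_1-U_2)\{\chi(U_1+\xi_1)-\chi(U_2+\xi_1)\},
\]
with a nonnegative integrand. By C3, $q(T+1)>q(-T-1)$, so $\chi(T+1)-\chi(-T-1)\ge\Pp(|V_2|\le T+1)\ge c$. Restricting to $|\epsilon_1|\le2$ and $U_1\wedge(-U_2)\ge T+1+2M$ shows that the mean is at least $c$.
\end{proof}

Fix a subspace $\mathcal V\subseteq\R^p$ of dimension at most $k$, where $k\ge1$. Write
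\[
 P_1(\theta)=\dist_1(\theta,\mathcal V),\qquad \Xi(\theta)=\sqrt k\,\|\theta\|_\perp+\sqrt{\log p}\,P_1(\theta).
\]

\begin{lemma}\label{lem:dev}
Let $f:\R^n\to\R$ be $1$-Lipschitz and let $\delta>0$. With probability at least $1-\varepsilon$,
\[
 |f(W\theta)-\E f(\delta Z)|\le C\,\Xi(\theta)\qquad\text{whenever }\|\theta\|_\perp=\delta .
\]
\end{lemma}
\begin{proof}
Write $W=\mathbf G\Sigma_\perp^{1/2}$, where $\mathbf G$ is standard Gaussian. We use the increment argument of \citet{schechtman}. If $\|x\|_2=\|x'\|_2$, then $\mathbf G(x+x')$ and $\mathbf G(x-x')$ are independent. Given the first, $f(\mathbf Gx)-f(\mathbf Gx')$ is an odd $1$-Lipschitz function of the second. Its sub-Gaussian norm is thus at most $C\|x-x'\|_2$.

Talagrand's comparison theorem \citep[Theorems 8.5.5 and 8.6.1]{vershynin} states that a process with such increments on a set $\mathcal S$ oscillates by at most $C\{w(\mathcal S)+u\operatorname{diam}\mathcal S\}$, with probability at least $1-2e^{-u^2}$. Here $w$ is the Gaussian width. Adding Gaussian concentration at one point gives, for $\mathcal S$ in the sphere of radius $\delta$,
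\[
 \Pp\Big\{\sup_{x\in\mathcal S}|f(\mathbf Gx)-\E f(\delta Z)|>C\{w(\mathcal S)+u\delta\}\Big\}\le4e^{-u^2}.
\]
Take $\mathcal S=\{\Sigma_\perp^{1/2}\theta:\|\theta\|_\perp=\delta,\ P_1(\theta)\le B\}$. Splitting a Gaussian vector along $\Sigma_\perp^{1/2}\mathcal V$ and its orthogonal complement gives $w(\mathcal S)\le\delta\sqrt k+CB\sqrt{\log p}$. A union bound over $B=2^j\delta/\sqrt{\log p}$ and $u=C+j$, for $j\ge0$, finishes the proof.
\end{proof}

Define the \emph{gain} of the loss $\ell$ by
\[
 \Gamma(\delta)=\inf_{\kappa\in[\kappa_-,\kappa_+]}\{\E_Z\,\ell(\kappa U+\delta Z)-\ell(\kappa U)\}.
\]

\begin{proposition}\label{prop:oracle}
Let $\ell$ be either loss, and let $P=P_0+P_1$, where $P_0$ is a seminorm with $P_0\le\sqrt k\|\cdot\|_2$. Let $0<\delta\le c$ and $n\ge C_nk\log p$. Suppose that a fixed vector $\beta_c$ satisfies
\[
 \|\beta_c-\beta\|_2\le c\delta,\qquad P_1(\beta_c)\le h',\qquad h'\sqrt{\log p/n}\le c .
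\]
Outside an event of probability $\varepsilon$, each of the following conditions implies that the fit has error at most $C\delta$:
\begin{enumerate}
\item[(i)] $\Gamma(\delta)\ge C\lambda(\sqrt k\,\delta+h')$;
\item[(ii)] $k=2$, $\beta_c\in\mathcal V$ and $P_0=\dist_2(\cdot,\R\beta_c)$.
\end{enumerate}
For $P=0$ and $n\ge C_np$, the same conclusion follows from $\Gamma(\delta)\ge C\sqrt p\,\delta$.
\end{proposition}
\begin{proof}
Condition on $(U,\epsilon)$ in the event of Lemma~\ref{lem:norm}. We use a bounded number of further events, each with failure probability at most $\varepsilon/10$.

\emph{Reduction to $W$.} Since $\sum_iy_i=0$, a vector $\theta$ is feasible exactly when $\kappa(\theta)=\kappa_0(1-y^\top W\theta/n)$. For feasible $\theta$,
\[
 \ell(\bX\theta)=f(W\theta),\qquad f(w)=\ell(\kappa_0U+w-\kappa_0U\,y^\top w/n).
\]
The function $f$ is convex and $C$-Lipschitz. The function $\phi(x)=\E_Zf(xZ)$ is convex and even, hence nondecreasing for $x\ge0$. The last term in the argument of $\ell$ has expected norm at most $C\delta$ at $w=\delta Z$, so
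\begin{equation}\label{eq:phi}
 \phi(\delta)-\phi(\delta/2)\ge\tfrac12\{\phi(\delta)-\phi(0)\}\ge\tfrac12\Gamma(\delta)-C\delta .
\end{equation}
Apply Lemma~\ref{lem:dev} to $f$, to $w\mapsto y^\top w/\sqrt n$, and to the linear form given by a subgradient of $f$ at zero. For the linear forms, the bound extends to all $\theta$ by homogeneity. For large $A_\lambda$ and feasible $\theta$ with $\|\theta\|_\perp\le\delta$, we obtain
\begin{align}
 f(W\theta)&\ge\phi(\delta)-C\sqrt k\,\delta-\tfrac\lambda4P_1(\theta)\qquad\text{if }\|\theta\|_\perp=\delta,\label{eq:sphere}\\
 f(W\theta)&\ge f(0)-C\sqrt k\,\delta-\tfrac\lambda4P_1(\theta),\label{eq:ball}\\
 \|\theta-\kappa_0\beta\|_2&\le C\delta+C\sqrt{\log p/n}\,P_1(\theta).\label{eq:scale}
\end{align}

\emph{A feasible comparison point.} Put $e=\|\beta_c-\beta\|_2$, so that $\|\beta_c\|_\perp\le Ce$. With high probability, $|y^\top\bX\beta_c/n-1/\kappa_0|\le Ce$. Hence $\theta_c=\kappa\beta_c$ is feasible for some $\kappa\in(0,2\kappa_+]$, with $\|\theta_c-\kappa_0\beta\|_2\le Ce$ and $\|\theta_c\|_\perp<\delta$. Convexity, Gaussian concentration and $e\le c\delta$ give
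\begin{equation}\label{eq:comp}
 f(W\theta_c)\le f(0)\vee f(2\kappa_+W\beta_c)\le\phi(\delta/2)+\delta .
\end{equation}

\emph{Localization.} Let $\mathcal F$ be the convex set of feasible points whose objective is at most that of $\theta_c$. Take $\theta\in\mathcal F$ with $\|\theta\|_\perp\le\delta$. By \eqref{eq:scale} and $n\ge C_nk\log p$,
\[
 P_0(\theta_c)-P_0(\theta)\le C\sqrt k\,\delta+P_1(\theta)/2 .
\]
Also $P_1(\theta_c)\le Ch'$. Therefore
\begin{equation}\label{eq:basic}
 f(W\theta)+\tfrac\lambda2P_1(\theta)\le\phi(\delta/2)+C\lambda(\sqrt k\,\delta+h').
\end{equation}
Suppose that $\|\theta\|_\perp=\delta$. Under (i), with a sufficiently large constant, this contradicts \eqref{eq:phi}, \eqref{eq:sphere} and \eqref{eq:basic}.

Under (ii), we have $P(\theta_c)=0$, so \eqref{eq:sphere} and \eqref{eq:comp} give $P(\theta)\le C\delta/\lambda$. By \eqref{eq:scale}, $\|\theta\|_2\le C$. Projecting $\theta$ on $\R\beta_c$ now gives $\delta=\|\theta\|_\perp\le Ce+C\delta/\lambda<\delta$, again a contradiction.

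Since $\mathcal F$ is convex and contains $\theta_c$, all its points satisfy $\|\theta\|_\perp<\delta$.

\emph{The direction.} For $\theta\in\mathcal F$, combine \eqref{eq:ball}, \eqref{eq:basic} and $\phi(\delta/2)-f(0)\le C\sqrt n\,\delta$. This gives
\[
 \sqrt{\log p/n}\,P_1(\theta)\le C\delta+Ch'\sqrt{\log p/n}.
\]
By \eqref{eq:scale}, $\kappa(\theta)\in[\kappa_-/2,2\kappa_+]$ when $c$ is small. Thus $\mathcal F$ is compact and a minimizer exists. Its normalization is within $2\|\hat\theta-\kappa(\hat\theta)\beta\|_2/\kappa(\hat\theta)\le C\delta$ of $\beta$.

For $P=0$, repeat the proof with $\mathcal V=\R^p$, $k=p$ and $\beta_c=\beta$. Then \eqref{eq:basic} is replaced by $f(W\theta)\le\phi(\delta/2)+\delta$.
\end{proof}

\subsection{The Gain of the Spacing Loss}
We begin with two facts used for both losses. Put $\pi(x)=1\wedge Kx$.

Given $\epsilon$, the $V_i$ are independent with bounded Gaussian densities $p_i$. On the event $\{1\prec2\}$, the difference $V_2-V_1$ has the conditional sub-density
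\begin{equation}\label{eq:pair}
 x\longmapsto\int_{J(x)}p_1(v)\,p_2(v+x)\,dv,\qquad x>0 .
\end{equation}
This is at most $C\pi(x)$, because $|J(x)|\le Kx$. By C3, it is at least $c\pi(x)$ whenever $x$, $|\epsilon_1|$ and $|\epsilon_2|$ are bounded by constants.

Next, let $H_{ij}\in[0,B_1]$ be a symmetric function of observations $i$ and $j$. Suppose that it has mean $\bar H$ and that $\E(H_{12}\mid\text{observation }1)\le B_2$. Expanding the squares shows that both $\operatorname{Var}\sum_{i<j}H_{ij}$ and $\E\sum_i(\sum_{j\ne i}H_{ij})^2$ are at most $n^2\bar H(B_1+nB_2)$. Hence, if $n^2\bar H/(B_1+nB_2)\ge C$, then with probability at least $1-\varepsilon/2$,
\begin{equation}\label{eq:U}
 \sum_{i<j}H_{ij}\ge\frac{n^2\bar H}8,\qquad \sum_i\Big(\sum_{j\ne i}H_{ij}\Big)^2\le Cn^2\bar H(B_1+nB_2).
\end{equation}

\begin{lemma}\label{lem:spacing}
Let $0<\delta\le1$, $\omega=\sigma+\delta$ and $D(\delta)\ge C$. With probability at least $1-\varepsilon$, the loss $\ell_\omega$ has gain $\Gamma(\delta)\ge c\delta\sqrt{D(\delta)}$.
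\end{lemma}
\begin{proof}
Write $\nu=(\omega+K^{-1})^{-1}$ and $L=L(\omega)=1+\log(b/\omega)$. Then
\[
 D(\delta)=\frac{n^2\nu L\delta^2}{1+n\omega},\qquad \log(2b/a)\asymp L,\qquad 1+nb\le2(1+n\omega),\qquad a^2\ge\omega^2L .
\]
Since $\omega\le a\le b\le\omega+K^{-1}$, we have $\pi(x)\le2\nu(a+x)$ for all $x>0$, and $\pi(x)\ge c\nu x$ for $x\le Cb$.

\emph{Gradient.} The function $\psi=-\rho'$ is nonincreasing and at most $1/a$. Put $\eta_i=\kappa_+|\xi_i|+\delta|Z_i|$ and
\[
 F_{ij}=\ind\{Y_i\ne Y_j\}\,\psi(\kappa_-|V_i-V_j|-\eta_i-\eta_j),\qquad G^2=\gamma^2\sum_i\Big(\sum_jF_{ij}\Big)^2 .
\]
For every $\kappa\in[\kappa_-,\kappa_+]$, the gradient of $\mathcal L$ has norm at most $G$ at both $\kappa U$ and $\kappa U+\delta Z$. For $x,\eta\ge0$,
\[
 \psi(\kappa_-x-\eta)\le\psi(\kappa_-x/2)+a^{-1}\ind\{x\le2\eta/\kappa_-\}.
\]
Let $\eta_{ij}=(\eta_i+\eta_j)/a$, whose third moment is bounded. Conditionally on $(\epsilon,Z)$, the upper bound for \eqref{eq:pair} and the bounded density of $V_3$ give
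\begin{gather*}
 \E F_{12}^2\le C\nu(L+\eta_{12}^2),\qquad \E F_{12}\le C\nu b(1+\eta_{12}^2),\\
 \E(F_{13}\mid V_1,V_2)\le C(L+\eta_{13}).
\end{gather*}
Thus $\E G^2\le C\gamma^2n^2\nu L(1+nb)\le Cc_\gamma^2$. For small $c_\gamma$, Markov's inequality gives $\E_ZG\le1/2$ with probability at least $1-\varepsilon/2$. On that event we also have $\|\nabla\mathcal L(\kappa U)\|_2\le1/2$.

\emph{Curvature.} Let
\[
 S=\sum_{i\prec j}(U_j-U_i)^{-2}\,\ind\{8a\le U_j-U_i\le16b\}.
\]
If $|\epsilon_1|,|\epsilon_2|\le2$ and $U_2-U_1=x\ge8a$, then $V_2-V_1\in[x/2,3x/2]$. By \eqref{eq:pair}, the kernel of $S$ has mean $\bar H\ge c\nu\log(2b/a)\ge c\nu L$. We may take $B_1=a^{-2}$ and $B_2=C/a$. Then
\[
 \frac{n^2\bar H}{B_1+nB_2}\ge\frac{c\,n^2\nu a^2}{1+nb}\ge cD(\delta),
\]
and \eqref{eq:U} gives $S\ge cn^2\nu L$.

For $x>0$, we have $\rho''(x)\ge e^{-x/b}(a+x)^{-2}$. Every pair contributes a nonnegative amount to
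\[
 B=\mathcal L(\kappa U+\delta Z)-\mathcal L(\kappa U)-\delta Z^\top\nabla\mathcal L(\kappa U).
\]
A pair in $S$ with $Z_j-Z_i\ge1$ contributes at least $c\gamma\delta^2(U_j-U_i)^{-2}$. Hence $B\ge c\gamma\delta^2S\Psi$, where $\Psi\in[0,1]$ is the share of $S$ carried by such pairs. Its mean is $\E_Z\Psi=\Pp(Z_2-Z_1\ge1)$.

\emph{Passing to $\ell_\omega$.} An affine minorant of $\mathcal L$ whose slope has norm at most one is also a minorant of $\ell_\omega$. Average the tangent planes of $\mathcal L$ at $\kappa U+\delta Z$ and at $\kappa U$, giving weight $1/(1+2G)$ to the first. The resulting slope has norm at most one, so
\[
 \ell_\omega(\kappa U+\delta Z)\ge\mathcal L(\kappa U)+\delta Z^\top\nabla\mathcal L(\kappa U)+\frac B{1+2G}.
\]
By Cauchy--Schwarz, $\E_Z\{\Psi/(1+2G)\}\ge(\E_Z\Psi)^2/2$. Since $\ell_\omega\le\mathcal L$, we conclude that $\Gamma(\delta)\ge c\gamma\delta^2n^2\nu L=cc_\gamma\delta\sqrt{D(\delta)}$.
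\end{proof}

\subsection{The Gain of the Stress}

\begin{lemma}\label{lem:stress}
Let $0<\delta\le1$ and $D^\circ(\delta)\ge C$. With probability at least $1-\varepsilon$, the stress has gain $\Gamma(\delta)\ge c\delta\sqrt{D^\circ(\delta)}$.
\end{lemma}
\begin{proof}
Put $\omega=\sigma\vee\delta$, $N(x)=n^2x\pi(x)/(1+nx)$ and $N=N(\omega)$. Then $N\asymp(\omega/\delta)^2D^\circ(\delta)$, so $N$ is large. Let $v^0$ be the projection of $U$ on $\mathcal C$, and let $z=U-v^0$.

\emph{The residual.} We exhibit two points of $\mathcal C$. For the first, replace $U_i$ by $V_i$ whenever $q(U_i)\ne Y_i$. Given $\epsilon$, this has probability at most $C\pi(|\xi_i|)$. Hence $\E\|z\|_2^2\le Cn\sigma^2\pi(\sigma)$.

For the second, replace $U_i$ by $V_i$ whenever the segment joining them meets the corresponding segment of some $j$ with $Y_j\ne Y_i$. For a pair $i\prec j$, either both entries are replaced, or the two segments are disjoint and correctly ordered. The resulting vector therefore lies in $\mathcal C$. Two segments can meet only if $|V_i-V_j|\le|\xi_i|+|\xi_j|$. A union bound, \eqref{eq:pair} and the fourth moment in C4 give $\E\|z\|_2^2\le Cn^2\sigma^3\pi(\sigma)$.

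By Markov's inequality, with probability at least $1-\varepsilon/2$,
\begin{equation}\label{eq:z}
 \|z\|_2^2\le C\omega^2N .
\end{equation}

\emph{Many close pairs.} Let $\mathcal G_0$ be the graph of pairs $i\prec j$ with $v_j^0-v_i^0\le C_0\delta$, where $C_0$ is a large constant. We show that it contains $cN$ disjoint edges. The endpoints of a maximal matching form a vertex cover. It therefore suffices to show that every vertex cover of $\mathcal G_0$ has at least $cN$ elements.

Let $\mathcal G$ be the graph of pairs $i\prec j$ with
\[
 U_j-U_i\in[5\delta,6\delta]\quad\text{if }\delta\ge\sigma,\qquad
 U_j-U_i\in[-\sigma/2,-\sigma/4]\quad\text{if }\delta<\sigma .
\]
By \eqref{eq:pair}, its edge probability is at least $c\omega\pi(\omega)$. In the first case we restrict to $|\epsilon_i|,|\epsilon_j|\le2$. In the second we restrict to $\epsilon_j-\epsilon_i\ge1$ and $|\epsilon_i|,|\epsilon_j|\le C$, which has probability at least $c$ by the Paley--Zygmund inequality.

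Apply \eqref{eq:U} with $B_1=1$ and $B_2=C\omega$. The degrees in a vertex cover sum to at least the number of edges. By Cauchy--Schwarz, every vertex cover of $\mathcal G$ has at least $c_1N$ elements, for a constant $c_1>0$.

Suppose that $\delta\ge\sigma$. Any cover of $\mathcal G_0$, together with $\{i:|z_i|>(C_0-6)\delta/2\}$, covers $\mathcal G$. By \eqref{eq:z}, the added set has at most $c_1N/2$ elements when $C_0$ is large. This proves the claim in this case.

Suppose that $\delta<\sigma$. Each edge of $\mathcal G$ has $z_i-z_j\ge\sigma/4$. The set $\{i:|z_i|\ge\sigma/8\}$ thus covers $\mathcal G$, and $\|z\|_1\ge c\sigma N$. The optimality conditions for the projection give
\[
 z=\sum f_{ij}(e_i-e_j),\qquad f_{ij}\ge0,
\]
where the sum is over pairs $i\prec j$ with $v_i^0=v_j^0$, and the $e_i$ are coordinate vectors. Choose such a representation with $\sum f_{ij}$ minimal. The set of admissible pairs is transitive, so no vertex has both incoming and outgoing mass. The mass incident to $i$ is then $|z_i|$. For any cover $\mathcal T$ of $\mathcal G_0$,
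\[
 \tfrac12\|z\|_1=\sum f_{ij}\le\sum_{i\in\mathcal T}|z_i|\le\sqrt{\#\mathcal T}\,\|z\|_2 .
\]
With \eqref{eq:z}, this gives $\#\mathcal T\ge cN$.

\emph{The gain.} Since $z^\top(v^0-v)\ge0$ for $v\in\mathcal C$, expanding $\|z+(v^0+w-v)\|_2^2$ gives
\[
 \ell^\circ(U+w)^2\ge\|z\|_2^2+2z^\top w+\ell^\circ(v^0+w)^2 .
\]
Moreover, $\ell^\circ(v)^2\ge\frac12\sum(v_i-v_j)_+^2$ for any family of disjoint pairs $i\prec j$. Use the family just found and $w=\delta Z/\kappa_+$. Then $\E_Z\ell^\circ(U+w)^2\ge\|z\|_2^2+c\delta^2N$.

The Gaussian Poincar\'e inequality bounds the variance of $\ell^\circ(U+w)$ by $\delta^2/\kappa_+^2$. Since $N$ is large, \eqref{eq:z} yields
\[
 \E_Z\ell^\circ(U+w)-\ell^\circ(U)\ge\sqrt{\|z\|_2^2+c\delta^2N}-\|z\|_2\ge\frac{c\delta^2\sqrt N}{\omega}\ge c\delta\sqrt{D^\circ(\delta)} .
\]
The stress is positively homogeneous, and $x\mapsto\E_Z\ell^\circ(U+xZ)$ is nondecreasing for $x\ge0$. This extends the bound to all $\kappa\in[\kappa_-,\kappa_+]$.
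\end{proof}

\subsection{Completion of the Proofs}\label{app:complete}
We apply the preceding results with $\varepsilon/10$ in place of $\varepsilon$. We write the argument for the spacing loss. For the stress, add the superscript $\circ$ and use Lemma~\ref{lem:stress} in place of Lemma~\ref{lem:spacing}. The error is always at most $2$, so we may assume that all radii $\delta$ below are smaller than a fixed constant.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\delta\ge Ar(m)$ and $\omega=\sigma+\delta$. Lemmas~\ref{lem:rate} and~\ref{lem:spacing} give $\Gamma(\delta)\ge c\delta\sqrt{(A\wedge C_n)m}$. In setting (b), apply the last statement of Proposition~\ref{prop:oracle}.

In setting (a), let $\mathcal V$ consist of the vectors supported on $\operatorname{supp}\beta$, and let $P_0$ be the $\ell_1$ norm on that support. Then $P_0+P_1=\|\cdot\|_1$. Condition (i) holds with $k=s_1$, $\beta_c=\beta$ and $h'=0$ when $A$ and $C_n$ are large. The error is at most $C\delta$, with $C$ independent of $A$.
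\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Halving the target sample changes $D_t$ by at most a constant factor. Put $\varrho=\varrho(h)$, $\delta_1=AR_d$ and $\delta_2=A^2R_d$.

\emph{The shift.} If $h\le r_t(\log p)$, then $\varrho=h$. Otherwise $0<\varrho<h$, and we let $j$ be the largest integer strictly below $h^2/\varrho^2$. Then $j\ge1\vee h^2/(2\varrho^2)$. Since $h/\sqrt j>\varrho$, definition \eqref{eq:shift} forces $r_t(j\log p)\le\varrho$.

In both cases,
\begin{equation}\label{eq:h}
 h\sqrt{\log p/n_t}\le C\varrho .
\end{equation}
This is clear if $\varrho=h$ or $j\log p\le n_t$. If $j\log p>n_t$, then $\varrho\ge r_t(n_t)\ge c(\sigma_t+\Delta_t)$, and the assumption on $h$ applies. Inequality \eqref{eq:h} supplies the smallness condition on $h'$ in Proposition~\ref{prop:oracle}.

When $h>r_t(\log p)$ and $\delta\ge A\varrho$, Lemma~\ref{lem:rate} gives $D_t(\delta)\ge c(Aj\log p\wedge n_t)$. With \eqref{eq:h}, this implies
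\begin{equation}\label{eq:Dt}
 D_t(\delta)\ge c(A\wedge C_n)\log p,\qquad \delta\sqrt{D_t(\delta)}\ge cAh\sqrt{\log p}.
\end{equation}

For the correction step we condition on both pilots. We apply Proposition~\ref{prop:oracle} with $\mathcal V=\operatorname{span}\{\hat\beta_s,\tilde\beta_t\}$, $k=2$, $P_0=\dist_2(\cdot,\R\hat\beta_s)$ and $\delta=\delta_2$.

\emph{The case $d=s$.} The proof of Theorem~\ref{thm:one} gives $\|\hat\beta_s-\beta_s\|_2\le C\delta_1$. If $h\le r_t(\log p)$, take $\beta_c=a_*\hat\beta_s$. Then $\|\beta_c-\beta_t\|_2\le C\delta_1+h\le c\delta_2$, and condition (ii) holds.

If $h>r_t(\log p)$, take $\beta_c=\beta_t+a_*(\hat\beta_s-\beta_s)$. Then $\|\beta_c-\beta_t\|_2\le c\delta_2$ and $P_1(\beta_c)\le h$. Condition (i) follows from \eqref{eq:Dt} and Lemma~\ref{lem:spacing}.

\emph{The case $d=t$.} For the pilot on $I_1$, split the $\ell_1$ norm along $\operatorname{supp}\beta_s$, and take $\beta_c=\beta_t$ and $h'=h$. We have $D_t(\delta_1)\ge c(A\wedge C_n)s_1\log p$. In addition, either $h\le\delta_1$ or \eqref{eq:Dt} holds. Condition (i) is therefore satisfied, and $\|\tilde\beta_t-\beta_t\|_2\le C\delta_1\le c\delta_2$. In the correction step, condition (i) holds with $\beta_c=\tilde\beta_t$ and $h'=0$.

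In every case the final error is at most $C\delta_2$. The argument for $d=t$ uses no property of $\hat\beta_s$. Running it with $\operatorname{supp}\beta_t$ and $h=0$ proves the last statement of the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{An Information Bound}
Consider one domain with $X\sim N(0,I_p)$ and $\epsilon\sim N(0,1)$. If $K=\infty$, take $q(v)=v$. If $K<\infty$, take
\[
 q(v)=1+\sum_{k=1}^{K-1}\ind\{v>\tau_k\},
\]
where the $\tau_k$ are independent and uniform on $T_k=[k/K,(k+\frac12)/K]$. Every such scale satisfies C3, because $|J(x)\cap[0,1]|\ge(K-1)\{x\wedge1/(2K)\}\ge\pi(x)/4$.

Let $O$ be the vector of labels if $K\le n$, and the collection of comparisons otherwise. We write $\MI$ for mutual information and $\mathsf H$ for entropy.

\begin{proposition}\label{prop:info}
Let $\beta=(\sqrt{1-\delta^2},\delta v)$, where $v$ is a random unit vector in $\R^{p-1}$ independent of the covariates, errors and thresholds. If $0<\delta\le\frac12\wedge(\sigma+\Delta)$, then
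\[
 \MI(v;\bX,O)\le C\{D(\delta)+\sqrt{D(\delta)}\}.
\]
\end{proposition}
\begin{proof}
Write $\bX\beta=u+w$, where $u$ is the contribution of the first column. The $u_i$ have a bounded density, and $w\sim N(0,\delta^2I_n)$ is independent of $u$. Given $u$, the data $O$ depend on $v$ and the other columns only through $w$. Hence $\MI(v;\bX,O)\le\MI(w;O\mid u)$.

If $\sigma\ge\Delta$, reveal $V$. This bounds the information by $n\delta^2/(2\sigma^2)\le CD(\delta)$. From now on, let $\sigma<\Delta$.

\emph{Step 1: removing the noise.} Put $\omega=(\sigma^2+\delta^2)^{1/2}\le3\Delta$ and $\xi=w+\sigma\epsilon$, so that $V=u+\xi$. The Ornstein--Uhlenbeck kernel with correlation $\vartheta$ multiplies relative entropy with respect to $N(0,I_n)$ by at most $\vartheta^2$ \citep[Theorem 5.2.1 and Proposition 5.5.1]{bakry}; see also \citet{erkip}. Given $(u,O)$, this kernel with $\vartheta=\delta/\omega$ maps the law of $\xi/\omega$ to that of $w/\delta$. Therefore
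\[
 \MI(w;O\mid u)\le(\delta/\omega)^2\,\MI(\xi;O\mid u).
\]
We will prove that
\begin{equation}\label{eq:goal}
 \MI(\xi;O\mid u)\le C\min\{n\omega(n\wedge K),\ n^2K\omega^2L(\omega)\}+Cn\omega .
\end{equation}
To see that this suffices, note that $\omega\le3\Delta$ implies
\[
 D(\delta)\asymp\frac{n\delta^2(n\wedge K)L(\omega)}{\omega+(n+K)^{-1}} .
\]
After multiplication by $(\delta/\omega)^2$, the minimum in \eqref{eq:goal} is at most $CD(\delta)$. The remaining term $n\delta^2/\omega$ is at most $CD(\delta)$ if $\omega\ge(n+K)^{-1}$. Otherwise it is at most $n\delta\le C\sqrt{D(\delta)}$.

\emph{Step 2: the relevant thresholds.} Let $B_{ik}=\ind\{V_i>\tau_k\}$. If $K\le n$, let $\mathcal K$ contain all indices $k$. If $n<K<\infty$, let $\mathcal K$ contain those $k$ for which at least two of the $u_i$ lie within $5/K$ of $T_k$. Let $B$ collect the vectors $B_{\cdot k}$ for $k\in\mathcal K\cup\{1,K-1\}$. If $K=\infty$, let $B$ be empty. Then
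\[
 \MI(\xi;O\mid u)\le\MI(\xi;B\mid u)+\mathsf H(O\mid B,u).
\]
The last term vanishes if $K\le n$.

Let $K>n$, and suppose that $|\xi_i|+|\xi_j|<(|u_i-u_j|/4)\vee K^{-1}$. Then $\sign(Y_j-Y_i)$ can be read from $(u,B)$, as follows.
\begin{itemize}
\item If $|u_i-u_j|\le4/K$, every threshold between $V_i$ and $V_j$ has its index in $\mathcal K$.
\item If $u_j-u_i>4/K$, then $V_j-V_i>3/K$. Hence $Y_j>Y_i$, unless both lie in the same extreme category, which $B$ reveals.
\end{itemize}
Given $u$, the supposition fails with probability $p_{ij}\le C\{1\wedge\omega/(|u_i-u_j|\vee K^{-1})\}^4$. By Fano's inequality, this comparison has conditional entropy at most $C\sqrt{p_{ij}}$. Integrating over $u_i-u_j$ and summing over pairs gives
\[
 \mathsf H(O\mid B,u)\le Cn^2\omega(1\wedge K\omega),
\]
which is within \eqref{eq:goal}.

\emph{Step 3: one observation at a time.} Given $(u,\xi)$, the vectors $B_{\cdot k}$ are independent. Given $u$, the $\xi_i$ are independent. For fixed $u$, the information in $B$ is therefore at most the sum, over $i$ and the selected $k$, of $\MI(\xi_i;B_{\cdot k}\mid\xi_{-i})$.

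Cut $T_k$ at the points $V_j$, $j\ne i$, and at a fixed grid of mesh $(n+K)^{-1}$. Let $G_{ik}$ be the piece that contains $\tau_k$. The triple $(G_{ik},u_{-i},\xi_{-i})$ is independent of $(u_i,\xi_i)$ and determines $B_{jk}$ for $j\ne i$. Given this triple, $\tau_k$ is uniform on $G_{ik}$. Revealing $G_{ik}$ thus bounds the $(i,k)$ term by $\E\{\iota(u_i,G_{ik})\mid u\}$, where
\[
 \iota(x,G)=\MI(\xi_1;\ind\{x+\xi_1>\tau\}),\qquad \tau\sim\operatorname{Unif}(G).
\]
For $|G|\le(n+K)^{-1}$, we claim that
\begin{equation}\label{eq:iota}
 \int\iota(x,G)\,dx\le C\min\{\omega,\ \omega^2L(\omega)/|G|\}.
\end{equation}
Revealing $\tau$ bounds $\iota(x,G)$ by the mean binary entropy of $\Pp(\xi_1>\tau-x\mid\tau)$. Its integral over $x$ is $C\omega$. This proves the first bound, and also the second when $|G|\le2\omega$.

Otherwise take $G=[0,l]$ with $l>2\omega$, and let $F$ be the distribution function of $\tau$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives, for every $\vartheta\in(0,1)$,
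\[
 \iota(x,G)\le\frac{\E\{F(x+\xi_1)-\vartheta\}^2}{\vartheta(1-\vartheta)} .
\]
For $x\in[\omega,l-\omega]$, choose $\vartheta=x/l$. The bound is then at most $\omega^2/\{x(l-x)\}$, whose integral is at most $2(\omega^2/l)\log(l/\omega)$.

For $x<\omega$, choose $\vartheta=(\omega/l)(1+|x|/\omega)^{-2}\le1/2$. Gaussian tails give $\E F(x+\xi_1)^2\le l^{-2}\E(x+\xi_1)_+^2\le C\vartheta^2$. So $\iota(x,G)\le C\vartheta$, whose integral is at most $C\omega^2/l$. The range $x>l-\omega$ is symmetric. This proves \eqref{eq:iota}.

\emph{Step 4: summation.} By \eqref{eq:iota}, the indices $k=1$ and $k=K-1$ contribute at most $Cn\omega$.

If $K\le n$, set $\chi_{ik}=1$. Otherwise let $\chi_{ik}$ indicate that some $u_j$ with $j\ne i$ lies within $5/K$ of $T_k$. Then $\ind\{k\in\mathcal K\}\le\chi_{ik}$ and $\E\chi_{ik}\le C(1\wedge n/K)$.

Given $(u_{-i},\xi_{-i})$, the mean of $1/|G_{ik}|$ is $2K$ times the number of pieces of $T_k$. That number is at most $C(1+n/K)+\#\{j\ne i:V_j\in T_k\}$, and the last count has mean at most $Cn/K$. Hence $\E(\chi_{ik}/|G_{ik}|)\le Cn$.

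The variable $u_i$ is independent of $(\chi_{ik},G_{ik})$ and has a bounded density. By \eqref{eq:iota},
\[
 \E\,\chi_{ik}\,\iota(u_i,G_{ik})\le C\min\{\omega(1\wedge n/K),\ n\omega^2L(\omega)\}.
\]
Summing over the fewer than $nK$ pairs $(i,k)$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Proofs of the Minimax Lower Bounds}
For $1\le k\le p^\alpha$ and $p\ge p_0$, there is a set $\Omega_k$ of $k$-sparse unit vectors in $\R^{p-1}$ with pairwise distances at least $1/2$ and $\log\#\Omega_k\ge(ck\log p)\vee\log16$. This is the usual greedy packing of supports; see, for example, \citet[Section D.2.2]{fu}.

Let $v$ be uniform on $\Omega_k$, and put $\beta^v=(\sqrt{1-\delta^2},\delta v)$. Draw the thresholds as above, independently in the two domains. Let $\eta$ be a small constant.

If $\delta\le\eta r_d(k\log p)$, then $\delta\le\frac12\wedge(\sigma_d+\Delta_d)$ by Lemma~\ref{lem:rate}. That lemma and Proposition~\ref{prop:info} show that a domain-$d$ sample with coefficient $\beta^v$ carries information at most
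\[
 C\sqrt\eta\,k\log p\le\tfrac18\log\#\Omega_k
\]
about $v$. The two samples are independent given $v$, so their joint information is at most $\frac14\log\#\Omega_k$. By Fano's inequality, every estimator of $\beta^v$ then has error at least $\delta/4$ with probability at least $1/2$, averaged over $v$ and the thresholds. We use this with two constructions.
\begin{enumerate}
\item[(i)] (Shared Coefficient) Take $k=s_1-1$, $\beta_s=\beta_t=\beta^v$ and $\delta=\eta\min_dr_d(k\log p)$. Condition C2 holds. Since $k\ge s_1/2$, definition \eqref{eq:rate} gives $\delta\ge c\min_dr_d(s_1\log p)$.
\item[(ii)] (Coefficient Shift) If $h>0$, let $k\le p^\alpha$ attain the maximum in \eqref{eq:shift}. Take $\beta_s=(1,0,\ldots,0)$, $\beta_t=\beta^v$ and $\delta=\eta\varrho(h)$. The source carries no information about $v$. Condition C2 holds because $\|\beta_t-\beta_s\|_1\le\delta^2+\delta\sqrt k\le h$.
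\end{enumerate}
The larger of the two values of $\delta$ is at least $c(R_s\wedge R_t)$. This proves the transfer bound.

Construction (i) with one domain gives the lower bound in setting (a) of Theorem~\ref{thm:one}. For setting (b), replace $\Omega_k$ by a $1/2$-separated subset of the unit sphere of $\R^{p-1}$ with at least $e^{cp}\vee16$ points, and take $\delta=\eta r(p)$. \qed

\end{document}
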